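# Super-Exponential Lower Bounds for $L_p$ TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

The $L_p$ Traveling Salesman Problem asks for a route through $n$ points of a metric space that minimizes the $p$-norm of the visit times. Its endpoints $p=1$ and $p=\infty$ have dynamic programs and linear programs of size $O(n^22^n)$. We prove three results that separate every fixed $p\in(1,\infty)$ from these endpoints.

First, a linear program whose constraints do not depend on the metric needs $n^{\Omega(n)}$ inequalities to model $L_p$ TSP with relative error $n^{-30}$. Second, a single metric can require $n^{\Omega(n)}$ different optimal routes as the exponent, or the departure time, moves through an arbitrarily short interval. Both bounds are unconditional and tight up to the constant in the exponent. Third, for rational $p$, Subset Sum with $m$ numbers reduces to $2^{o(m)}$ instances of exact $L_p$ TSP with only $O(m/\log m)$ points. An exact $n^{o(n)}$-time algorithm would therefore solve Subset Sum in subexponential time.

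## 1 Introduction

The Traveling Salesman Problem (TSP) minimizes the last visit time of a route, and the Traveling Repairman Problem (TRP) minimizes the sum of the visit times. Farhadi, Moondra, Tetali and Toriello [FMTT22] study the family between them, $L_p$ TSP. Its member $p=2$ is the Traveling Firefighter Problem (TFP).

At a loss of $1+\varepsilon$, they reduce $L_p$ TSP to $O(\varepsilon^{-1}\log n)^n$ instances of TSP, or to polynomially many instances of a deadline problem called Segmented TSP. They ask whether far fewer TSP instances could suffice, and for which $p$ the problem is hardest.

We study these questions at high precision. For TSP and TRP, searching over $2^n$ subsets replaces searching over $(n-1)!$ routes. We identify three obstacles to such a saving for intermediate $p$.

**Linear Programs.** TSP and TRP are linear optimization problems over one fixed polytope with $O(n^22^n)$ facets. For $1<p<\infty$, we show that any such polytope needs $n^{\Omega(n)}$ facets, however its variables are chosen. By this measure, every intermediate exponent is strictly harder than both endpoints.

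**The Number of Optimal Routes.** The subset dynamic program works because the best way to finish a route does not depend on the current time. For $1<p<\infty$, we show that $n^{\Omega(n)}$ different continuations can be necessary.

**Exact Algorithms and Lossless Reductions.** We show that a single-exponential exact algorithm for TFP would solve Subset Sum with $m$ numbers in time $2^{O(m/\log m)}$, up to polynomial factors. Removing the factor $1+\varepsilon$ from the reduction to Segmented TSP would have the same consequence.

### 1.1 On Exact Routing & Lower Bound Literature

Norms of visit times were studied by Golovin et al. [GGKT08] and by Farhadi et al. [FTT21, FMTT22]. The subset dynamic program is due to Bellman [Bel62] and Held and Karp [HK62]. Griesbach, Hommelsheim and Klimm [GHK26] meet a related difficulty in their approximation algorithm: for $p>1$, its states must record elapsed cost, which makes it pseudo-polynomial. We know of no earlier super-exponential lower bound for $L_p$ TSP.

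Yannakakis [Yan91] connected the size of linear programs to nonnegative rank. Fiorini et al. [FMP+15] used the matrix $(1-a\cdot x)^2$ to prove a super-polynomial bound for the TSP polytope, and Rothvoss [Rot17] raised that bound to $2^{\Omega(n)}$. Braun et al. [BFPS15] treated approximate programs through Razborov's rectangle lemma [Raz92]. Section 3 uses their method, in a version of the encoding-independent model of [CLRS16, BPZ15]. Our contribution there is to realize the matrix with $\Theta(n\log n)$-bit vectors $a,x$ in an $n$-point metric.

For parametric shortest paths, Carstensen [Car83] constructed instances with $n^{\Omega(\log n)}$ optimal solutions. If a loss of $1+\varepsilon$ is allowed, $O(\varepsilon^{-1}\log n)$ solutions suffice to cover all $L_p$ norms; see [GMS25].

Reductions that shrink an instance by a logarithmic factor are known for Channel Assignment [Soc14] and graph embedding problems [CFG+17]. From the latter we borrow the idea of guessing how often each value occurs. Encoding a number problem by a quadratic objective is familiar in scheduling, e.g. [Kub93].

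Shrinking reductions are traditionally stated under the Exponential Time Hypothesis [IPZ01]. Recent preprints claim to refute that hypothesis (see [Ring26] and the discussion in [Jan26]), and none of our theorems assumes it.

### 1.2 Problem Definition & Examples

An instance consists of a set $V$ of $n$ points, an origin $s\in V$, and a metric $d$. As in [FMTT22], points may coincide. A route $\sigma$ is an ordering of $V$ starting at $s$. Its visit times are
$$T^\sigma_1=0,\qquad T^\sigma_k=\sum_{j=2}^k d(\sigma_{j-1},\sigma_j).$$
$L_p$ TSP minimizes $\|T^\sigma\|_p$. For finite $p$ we write $F_d(\sigma)=\|T^\sigma\|_p^p$. Segmented TSP asks whether some route meets given deadlines on the times $T_k^\sigma$.

Throughout, $p$ is fixed and $n$ is sufficiently large. Hidden constants may depend on $p$, and $\log$ has base two.

**Departure Time Example.** Adapting an example of [FMTT22], put the origin at $0$ and destinations at $-1.1$, $1$ and $2$ on the line. The two competitive routes have visit times $(1.1,3.2,4.2)$ and $(1,2,5.1)$. If the firefighter leaves at time $\tau$, the first route's sum of squares minus the second's is $0.8\tau-1.92$. The optimal order therefore changes at $\tau=2.4$. For $p\in\{1,\infty\}$, a delay adds the same amount to every route.

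**Definition 1 (LP formulation).** Fix $\kappa>0$ and let $\Phi_d(\sigma)=\|T^\sigma\|_p^\kappa$. An *$\varepsilon$-formulation of size $N$* for $n$-point $L_p$ TSP consists of:

- a polyhedron $P$ described by $N$ inequalities and any number of equations;
- a point $y_\sigma\in P$ for each route $\sigma$;
- an affine function $\lambda_d$ for each metric $d$, satisfying
$$|\lambda_d(y_\sigma)-\Phi_d(\sigma)|\le\varepsilon\Phi_d(\sigma)\quad\forall\sigma,\qquad \lambda_d(y)\ge(1-\varepsilon)\min_\sigma\Phi_d(\sigma)\quad\forall y\in P.$$

The natural choices of $\kappa$ are $1$ and $p$. The polyhedron and the points $y_\sigma$ do not depend on $d$, but the objective may depend on $d$ arbitrarily. The time-indexed relaxation of [FMTT22] has metric-dependent constraints, so it lies outside this model.

### 1.3 Summary of Results & Techniques Overview

We first record the standard upper bounds.

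**Observation 2.**

1. For $p\in\{1,\infty\}$ and $\kappa=1$, there is a $0$-formulation of size $O(n^22^n)$. For all $p$ and $\kappa$, there is one of size $(n-1)!$.
2. TSP, TRP and Segmented TSP can be solved in time $2^n$, up to polynomial factors.
3. For rational $p$, $L_p$ TSP can be $(1+\varepsilon)$-approximated in time $2^n/\varepsilon$, up to factors polynomial in the input size and $\log(1/\varepsilon)$.

*Proof.* Routes are paths in the acyclic graph of states $(S,v)$, where $S$ is the visited set and $v$ is the current point. A step from $(S,u)$ to $(S\cup\{v\},v)$ costs $d(u,v)$ for TSP and $(n-|S|)d(u,v)$ for TRP. The unit-flow polytope gives the first formulation, and a simplex on all routes gives the second. For Segmented TSP, store the earliest arrival at each state that meets the deadlines so far.

For part 3, let $D=\max_v d(s,v)$, which is at most the optimum. Round distances up to multiples of $\varepsilon D/n^2$. This increases the norm of any route by at most $\varepsilon D$. Only $O(n^3/\varepsilon)$ times are now possible, so we add the time to the state. ∎

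Our first theorem says that the simplex is essentially optimal.

**Theorem 3.** There is an absolute constant $c>0$ such that, for all fixed $p\in(1,\infty)$ and $\kappa>0$ and all sufficiently large $n$, every $n^{-30}$-formulation of $L_p$ TSP has size at least $n^{cn}$.

We have not optimized the exponent $30$.

**Theorem 4.** Fix $p\in(1,\infty)$ and $\delta>0$. For all sufficiently large $n$, there are an $n$-point metric and a set $E\subset[0,\delta]$ with $|E|\ge n^{(1/48-o(1))n}$ such that:

1. no route is optimal for $L_{p+e}$ TSP for two different $e\in E$;
2. no route minimizes $\sum_k(e+T_k^\sigma)^p$ for two different $e\in E$.

**Theorem 5.** Fix a rational $p\in(1,\infty)$. Subset Sum with $m$ numbers and a target, all of at most $B$ bits, reduces deterministically to $2^{o(m/\log m)}$ instances of exact $L_p$ TSP. Each instance has $O(m/\log m)$ points and integer distances of $O(B+\log m)$ bits, and is constructed in polynomial time. It suffices to approximate these instances within $1+2^{-O(B+\log m)}$.

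| | $p\in\{1,\infty\}$ | fixed $1<p<\infty$ | Reference |
|---|---|---|---|
| Size of an $n^{-30}$-formulation ($\kappa=1$) | $O(n^22^n)$ | $n^{\Theta(n)}$ | Theorem 3 |
| Routes needed for all departure times, in the worst case | $1$ | $n^{\Theta(n)}$ | Theorem 4 |
| Exact running time, up to polynomial factors | at most $2^n$ | not $n^{o(n)}$ for rational $p$, unless Subset Sum is subexponential | Corollary 11 |

All three theorems come from one construction, in which routes encode vectors $x$ of $\Theta(n\log n)$ bits and the objective simulates $(a\cdot x-b)^2$. There are two difficulties.

First, a constant number of points must carry $\Theta(\log n)$ bits, while each choice needs its own adjustable edges. We place the choices on a grid and share points along its rows and columns. An edge between a row point and a column point then belongs to a single grid cell.

Second, the objective always rewards earliness, whereas a square must also penalize a sum that is too small. We shift a few visit times so that the first-order effect of each choice cancels. The second-order effects then telescope to a square.

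## 2 Embedding a Square in $L_p$ TSP

Let $g$ be a large integer, and set
$$q=g^2,\qquad L=\lfloor\tfrac12\log g\rfloor,\qquad m=qL,\qquad n=12q+4.$$
Then $m=(1/48-o(1))\,n\log n$.

It suffices to prove Theorems 3 and 4 for these values of $n$. For other values, take the largest possible $g$ and put the remaining points at the origin. Visiting those points first is optimal and delays nobody.

Number the cells of a $g\times g$ grid $1,\dots,q$, row by row, and call them *slots*. We view $x\in\{0,1\}^m$ as a *word* with one *letter* $x^{(i)}\in\{0,1\}^L$ in each slot $i$.

A *profile* specifies a multiset of $g$ letters for each row and each column. Every word has a profile, although some profiles may belong to no word. Since there are at most $\sqrt g$ letters, the number of profiles is at most
$$(g+1)^{2g\sqrt g}=2^{o(n)}.\tag{1}$$

**Theorem 6.** There is a number $F_0=\Theta(n)$ with the following property. Each profile $\pi$ has a set of *canonical* routes, each labeled by a word, and the labels that occur are exactly the words with profile $\pi$.

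Let $a\in\mathbb Z^m$ and $b\in\mathbb Z$. Let $Z\ge |b|+\|a\|_1$ be a positive integer, and put $\theta=n^{-11}Z^{-3}$. For each $\pi$ there is a metric $d$ such that:

1. every canonical route $\sigma$ with word $x$ satisfies
$$\bigl|F_d(\sigma)-F_0-\theta^2(a\cdot x-b)^2\bigr|\le\theta^2/n;$$
2. every other route satisfies $F_d(\sigma)\ge F_0+n^{-5}/3$.

The distances are rationals in $[0,2]$ with a common denominator of $O(\log(nZ))$ bits. For rational $p$, they can be computed in time polynomial in $n$ and $\log Z$.

The rest of this section proves Theorem 6.

### 2.1 The Base Metric

Fix $\pi$. We build a digraph with the following nodes:

- *anchors* $A_0,\dots,A_q$;
- a *row token* $R(r,\alpha)$ for each occurrence of letter $\alpha$ in the multiset of row $r$;
- two *column tokens* $C(c,\alpha)$ and $C'(c,\alpha)$ for each occurrence of $\alpha$ in the multiset of column $c$.

For each slot $i$, in row $r$ and column $c$, and each letter $\alpha$, add the arcs
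$$A_{i-1}\to C(c,\alpha)\to R(r,\alpha)\to C'(c,\alpha)\to A_i\tag{2}$$
between all existing copies of these nodes. Each arc belongs to exactly one pair $(i,\alpha)$, because its endpoints determine both the letter and the slot.

Give $A_i$ *rank* $i$, each token of row $r$ rank $r$, and each column token rank $0$.

We pass to an undirected graph $G$ as in Karp's reduction [Kar72]. Replace each node $v$ by a path $v^-v^0v^+$, and each arc $v\to w$ by the edge $v^+w^-$. Add the origin $s$ and the edge $sA_0^-$. There are $3(4q+1)+1=n$ points.

Let $h=1/(4n)$ and $\eta=n^{-5}$. Define $d_0$ on pairs of distinct points as follows:

- an edge $v^-v^0$ has length $2h+\eta\cdot\operatorname{rank}(v)$;
- every other edge of $G$ has length $2h$;
- every non-edge has length $3h$;
- finally, $1$ is added to every distance involving $s$.

This is a metric, and it remains one if edges not incident to $s$ change by $o(h)$. Indeed, distances between destinations stay in $[1.9h,3h]$, and distances from $s$ differ by at most $h$. On every route, all destinations have visit times in $[1,2]$.

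A route is *canonical with word $x$* if it follows (2) with $\alpha=x^{(i)}$ for $i=1,\dots,q$ in order. Every token is used once, so such a route exists exactly when $x$ has profile $\pi$.

All canonical routes see the same sequence of ranks. Under $d_0$ they therefore have the same visit times $t_2<\dots<t_n$, which do not depend on $\pi$. Put $F_0=\sum_{k\ge2}t_k^p$.

**Lemma 7.** Every non-canonical route has $F_{d_0}(\sigma)\ge F_0+\eta$.

*Proof.* Suppose $\sigma$ uses a non-edge. Then $T_k^\sigma\ge1+2h(k-1)$ for all $k\ge2$, with an extra $h$ when $k=n$. On the other hand, $t_k\le1+2h(k-1)+n^2\eta$. The derivative of $t^p$ on $[1,2]$ is at least $1$ and is $O(1)$. Hence
$$F_{d_0}(\sigma)\ge F_0+h-O(n^3\eta)\ge F_0+\eta.$$

Now suppose $\sigma$ is a Hamiltonian path of $G$. It ends at $A_q^+$, which has degree one. Every $v^0$ is thus an interior point of degree two, so each triple is traversed consecutively. The first triple is entered at $A_0^-$. By induction, every triple is entered at $v^-$ and left at $v^+$. The node types therefore repeat in the order $A,C,R,C'$.

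The $k$th visit time is $1+2h(k-1)$ plus $\eta$ times the total rank of the nodes whose middle point has been reached. Anchors occupy fixed positions, and so do row tokens. Sorting each of these two families by rank minimizes all prefix sums simultaneously, and gives the times $t_k$. If either family is unsorted, some prefix sum is larger by at least $1$, so the cost is larger by at least $\eta$.

If both families are sorted, the row token between $A_{i-1}$ and $A_i$ belongs to the row of slot $i$. The arcs force both column tokens to belong to the column of slot $i$, and force all three letters to agree. The route is then canonical. ∎

### 2.2 Canceling the First Order

On a canonical route, let $I_{i1},I_{i2},I_{i3}$ be the sets of positions occupied by the three tokens of slot $i$. Each has three elements. Let $I_{i4}$ contain all later positions, starting with that of $A_i^-$.

Define
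$$\varphi(t)=pt^{p-1},\qquad \psi(t)=\tfrac12p(p-1)t^{p-2},\qquad \chi(t)=t^{p-1}(1+p\ln t).$$
The first two are Taylor coefficients of $t^p$. The third is $\partial\varphi/\partial p$, and is needed only for Theorem 4.

For any function $\xi$, write $\xi_{ij}=\sum_{k\in I_{ij}}\xi(t_k)$. Call $w_i\in\mathbb R^4$ *balanced* if
$$w_{i4}=1,\qquad\sum_{j=1}^4\varphi_{ij}w_{ij}=0,\qquad\sum_{j=1}^4\psi_{ij}w_{ij}=1.\tag{3}$$

**Lemma 8.** For each slot $i$:

1. there is a balanced vector with $w_{i3}=0$ and entries $O(n^2)$;
2. there is a balanced vector with $\sum_j\chi_{ij}w_{ij}=2$.

*Proof.* For part 1, (3) is a system in $w_{i1},w_{i2}$ with determinant
$$\varphi_{i1}\psi_{i2}-\varphi_{i2}\psi_{i1}=\frac{p-1}2\sum_{k\in I_{i1}}\sum_{l\in I_{i2}}\varphi(t_k)\varphi(t_l)\Bigl(\frac1{t_l}-\frac1{t_k}\Bigr).$$
Since $t_l-t_k\ge2h$ in every term, its absolute value is $\Omega(1/n)$. The coefficients are $O(1)$ and the right-hand sides are $O(n)$. Cramer's rule gives the bound.

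For part 2, dividing $\varphi,\psi,\chi$ by $t^{p-1}$ gives a basis of the span of $1$, $1/t$ and $\ln t$. By Rolle's theorem, a nonzero function in this span has at most two positive zeros. The determinant of $\varphi,\psi,\chi$ evaluated at $0<t<t'<t''$ is therefore never zero, and by continuity it has a constant sign. By multilinearity, the determinant of our system in $w_{i1},w_{i2},w_{i3}$ is a sum of $27$ such determinants. It is nonzero. ∎

Given balanced vectors, put
$$\gamma_i=\frac{1-\sum_j\psi_{ij}w_{ij}^2}{\varphi_{i1}}.$$
Suppose each pair $(i,\alpha)$ is assigned a number $z=z(i,\alpha)$. Define
$$(u_1,u_2,u_3,u_4)=z\,w_i+(\gamma_iz^2,0,0,0).\tag{4}$$
Add $u_1$, $u_2-u_1$, $u_3-u_2$ and $u_4-u_3$, respectively, to the edges representing the four kinds of arcs in (2). This is well defined because each arc belongs to one pair. Call the resulting distances $d$.

For a word $x$, write $X_i=\sum_{l\le i}z(l,x^{(l)})$, with $X_0=0$.

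**Lemma 9.** Suppose $|w_{ij}|\le K$ for all $i,j$, where $K\ge n$. Suppose also that every $|z(i,\alpha)|$, and every $|X_i|$ for every word, is at most $\zeta$, where $K\zeta\le n^{-8}$. Then $d$ is a metric, every non-canonical route costs at least $F_0+\eta/2$, and every canonical route satisfies
$$F_d(\sigma)=F_0+X_q^2+O(nK^3\zeta^3).$$

*Proof.* We have $\varphi_{i1}\ge1$, $\psi_{ij}=O(1)$ for $j\le3$, and $\psi_{i4}w_{i4}^2=O(n)$. Hence $\gamma_i=O(K^2)$ and $u_j=O(K\zeta)$.

Each edge thus changes by $O(n^{-8})$, so $d$ is a metric. The cost of any route changes by $O(n^{-6})$. Lemma 7 now gives the claim for non-canonical routes.

Let $\sigma$ be canonical, with visit times $t_k+\Delta_k$. Apply the changes one slot at a time. Slot $i$ adds $u_j$ to $\Delta_k$ for each $k\in I_{ij}$. Just before this step, all those positions have $\Delta_k=X_{i-1}$, since $u_4=z$ in every earlier slot. In particular, $\Delta_k=O(K\zeta)$ throughout. Taylor's theorem gives
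$$F_d(\sigma)=F_0+Q(\Delta)+O(nK^3\zeta^3),\qquad Q(\Delta)=\sum_{k\ge2}\bigl(\varphi(t_k)\Delta_k+\psi(t_k)\Delta_k^2\bigr).$$

Slot $i$ increases $Q$ by exactly
$$\sum_j\varphi_{ij}u_j+2X_{i-1}\sum_j\psi_{ij}u_j+\sum_j\psi_{ij}u_j^2.$$
With $z=z(i,x^{(i)})$, equations (3) and (4) give
$$\begin{aligned}
\sum_j\varphi_{ij}u_j&=z^2\Bigl(1-\sum_j\psi_{ij}w_{ij}^2\Bigr),\\
\sum_j\psi_{ij}u_j&=z+O(K^2\zeta^2),\\
\sum_j\psi_{ij}u_j^2&=z^2\sum_j\psi_{ij}w_{ij}^2+O(K^3\zeta^3).
\end{aligned}$$
The increase is therefore
$$z^2+2X_{i-1}z+O(K^3\zeta^3)=X_i^2-X_{i-1}^2+O(K^3\zeta^3).$$
Summing over the slots proves the lemma. ∎

*Proof of Theorem 6.* Split $a$ into blocks $a^{(i)}$ matching the slots. Set
$$z(1,\alpha)=\theta(a^{(1)}\cdot\alpha-b),\qquad z(i,\alpha)=\theta\,a^{(i)}\cdot\alpha\quad(i\ge2).$$
Then $X_q=\theta(a\cdot x-b)$.

Use the vectors of Lemma 8(1), with $K=O(n^2)$ and $\zeta=\theta Z$. Since $K\zeta=O(n^{-9})$, Lemma 9 applies. Its error term is
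$$O(n^7\theta^3Z^3)=O(\theta^2/n^4).$$

Replace each edge perturbation by a multiple of $\theta^3$ within $\theta^3$ of its value. Route costs change by $O(n^2\theta^3)$, so both claims hold. The number $4\theta^{-3}$ is a common denominator.

For rational $p$, the required powers of the rational numbers $t_k$ can be computed to $O(\log(nZ))$ bits in polynomial time. This precision suffices because the determinants in Lemma 8(1) have absolute value $\Omega(1/n)$. ∎

## 3 The Size of Linear Programs

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use one external result.

**Lemma 10 (Razborov [Raz92]).** There are constants $c_1,c_2>0$ such that the following holds for all sufficiently large $m=4k-1$. For $j\in\{0,1\}$, let $\mu_j$ be uniform on the pairs $a,x\in\{0,1\}^m$ that each have $k$ ones and satisfy $a\cdot x=j$. Then every rectangle $U\times W$ satisfies
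$$\mu_1(U\times W)\ge c_1\,\mu_0(U\times W)-2^{-c_2m}.$$

For other $m$, we fix up to three coordinates to zero and decrease $c_2$.

*Proof of Theorem 3.* Consider an $\varepsilon$-formulation of size $N$, with $\varepsilon=n^{-30}$. For every profile $\pi$ and every $a\in\{0,1\}^m$, apply Theorem 6 with $b=1$ and $Z=m+1$. Call the metric $d(a,\pi)$. Divide all costs $\Phi_d$ and objectives $\lambda_d$ by $F_0^{\kappa/p}$, and put
$$\rho=\frac{\kappa\theta^2}{pF_0}=n^{-29-o(1)}.$$
Thus $\varepsilon=o(\rho)$. All error terms below are uniform in $a$, $x$ and $\pi$.

For each word $x$, let $\pi(x)$ be its profile, and fix a canonical route $\sigma(x)$ with that word. This route does not depend on $a$. Expanding $(F_d/F_0)^{\kappa/p}$ and using $\theta^2m^4=o(1)$, we obtain
$$\Phi_{d(a,\pi(x))}(\sigma(x))=1+\rho\bigl((1-a\cdot x)^2+o(1)\bigr).$$

In each of these metrics, every route has $F_d\ge F_0-\theta^2/n$. Therefore each $\lambda_{d(a,\pi)}$ is bounded below on $P$ by
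$$\beta=(1-\varepsilon)\Bigl(1-\frac{\theta^2}{nF_0}\Bigr)^{\kappa/p}=1-o(\rho).$$
Define the nonnegative matrix
$$S(a,x)=\frac{\lambda_{d(a,\pi(x))}(y_{\sigma(x)})-\beta}{\rho}=(1-a\cdot x)^2+o(1),\tag{5}$$
and let $r$ be its nonnegative rank.

**Upper bound on $r$.** By Farkas' lemma, an affine function that is nonnegative on $P$ agrees on $P$ with a nonnegative combination of the constant $1$ and the $N$ constraint slacks. Apply this to $\lambda_{d(a,\pi)}-\beta$. For fixed $\pi$, the coefficients depend only on $a$, and the slacks at $y_{\sigma(x)}$ depend only on $x$. The columns of $S$ with profile $\pi$ thus have nonnegative rank at most $N+1$. By (1),
$$r\le(N+1)\,2^{o(n)}.$$

**Lower bound on $r$.** All entries of $S$ are at most $m^2$. Each of its $r$ rank-one summands can therefore be written as $m^2f(a)f'(x)$, where the functions $f,f'$ take values in $[0,1]$. Thresholding $f$ and $f'$ at independent uniform levels expresses their product as an average of rectangle indicators. Applying Lemma 10 and summing gives
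$$\mathbb E_{\mu_1}S\ge c_1\,\mathbb E_{\mu_0}S-r\,m^2\,2^{-c_2m}.$$
By (5), $\mathbb E_{\mu_1}S=o(1)$ and $\mathbb E_{\mu_0}S=1+o(1)$. Hence $r\ge c_12^{c_2m}/(2m^2)$.

Combining the two bounds with $m=(1/48-o(1))\,n\log n$ gives $N\ge n^{(c_2/48-o(1))n}$. ∎

## 4 The Number of Optimal Routes

We now let the change in exponent, or the departure time, play the role of the target $b$.

*Proof of Theorem 4.* By (1), some profile is shared by a set $\mathcal X$ of at least $2^{m-o(n)}$ words. Fix this profile, and use the balanced vectors of Lemma 8(2). From here on, $n$ is fixed and $\theta>0$ tends to zero, so hidden constants may depend on $n$.

Let $a=(1,2,\dots,2^{m-1})$ and $W(x)=a\cdot x$. Distinct words have distinct integer values $W(x)$. Perturb the base metric using $z(i,\alpha)=-\theta\,a^{(i)}\cdot\alpha$, so that $X_q=-\theta W(x)$. Lemma 9 applies for small $\theta$. Put
$$E=\{\theta W(x):x\in\mathcal X\},$$
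which lies in $[0,\delta]$ for small $\theta$.

Let $f_e(t)=t^{p+e}$ for part 1, and $f_e(t)=(t+e)^p$ for part 2. Let $\xi=\partial_e\partial_tf_e$ at $e=0$. This equals $\chi$ in the first case and $2\psi$ in the second. In both cases, $\sum_j\xi_{ij}w_{ij}=2$.

On a canonical route with times $t_k+\Delta_k$, equation (4) therefore gives
$$\sum_{k\ge2}\xi(t_k)\Delta_k=2X_q+O(\theta^2).$$
For $e=\theta\nu\in E$, Taylor expansion gives
$$f_e(t_k+\Delta_k)-f_e(t_k)=(t_k+\Delta_k)^p-t_k^p+e\,\xi(t_k)\Delta_k+O(\theta^3).$$
Summing over $k$ and applying Lemma 9, we get
$$\begin{aligned}
\sum_{k\ge2}f_e(t_k+\Delta_k)&=\sum_{k\ge2}f_e(t_k)+X_q^2+2eX_q+O(\theta^3)\\
&=\Bigl(\sum_{k\ge2}f_e(t_k)-e^2\Bigr)+\theta^2\bigl(W(x)-\nu\bigr)^2+O(\theta^3).
\end{aligned}$$
The bracketed term does not depend on the route, and neither does the origin's contribution.

As $\theta\to0$, canonical costs tend to $F_0$. By Lemma 7, all other costs tend to at least $F_0+\eta$. There are finitely many routes and finitely many values of $\nu$. So for small $\theta$ and every $x\in\mathcal X$, each optimal route at $e=\theta W(x)$ is canonical with word $x$. ∎

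Part 2 applies directly to dynamic programming. A table that stores enough continuations from a state to be optimal at every arrival time may need $n^{\Omega(n)}$ entries for that one state.

## 5 Reducing Subset Sum to $L_p$ TSP

*Proof of Theorem 5.* We must decide whether $a\cdot x=b$ for some $x\in\{0,1\}^m$. Take the least sufficiently large $g$ with $qL\ge m$, and pad $a$ with zeros. Then $n=O(m/\log m)$.

Set $Z=1+|b|+\|a\|_1$. For each of the $2^{o(n)}$ profiles, construct the metric of Theorem 6 and clear denominators. Obtain a $(1+\theta^2/n^2)$-approximate route for each instance. Accept if one of these routes is canonical and its word satisfies $a\cdot x=b$. Acceptance is always correct.

Conversely, suppose a solution exists, and consider the instance for its profile before scaling. The optimum of $F_d$ is at most $F_0+\theta^2/n$. Since $F_0=O(n)$, the returned route satisfies
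$$F_d(\sigma)\le(1+\theta^2/n^2)^p\,(F_0+\theta^2/n)<F_0+\theta^2/2.$$
By Theorem 6, it is canonical and its word has $(a\cdot x-b)^2<1$. This quantity is an integer, so it is zero and we accept.

Finally, $\log(nZ)=O(B+\log m)$, which gives the bounds on bit length and precision. ∎

**Corollary 11.** Fix a rational $p\in(1,\infty)$, and ignore factors polynomial in the input size.

1. If exact $L_p$ TSP can be solved in time $n^{o(n)}$, then Subset Sum can be solved in time $2^{o(m)}$.
2. If it can be solved in time $2^{O(n)}$, then Subset Sum can be solved in time $2^{O(m/\log m)}$.

Both statements hold even if the algorithm has unit-cost oracles for TSP, TRP and Segmented TSP on $O(n)$ points.

*Proof.* Answer each oracle call in time $2^{O(n)}$ by Observation 2, and apply Theorem 5. ∎

We know of no $2^{o(m)}$-time algorithm for Subset Sum. Unless one exists, the reductions of [FMTT22] cannot be made lossless for these exponents, even if they are given $n^{o(n)}$ time.

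## 6 Concluding Remarks

For every fixed $1<p<\infty$, an $n$-point instance of $L_p$ TSP can simulate the square of a linear form in $\Theta(n\log n)$ bits. This determines the size of high-precision LP formulations and the number of optimal routes, up to constants in the exponents. It also gives a conditional barrier to exact algorithms.

All of these results concern high precision. They do not settle the question in [FMTT22] about reductions to TSP that lose a constant factor. We close with some further directions.

- How does the formulation size depend on $\varepsilon$ between $n^{-30}$ and a constant?
- Do semidefinite formulations of TFP also need super-exponential size? The matrix $(1-a\cdot x)^2$ has small semidefinite rank, so a different argument is needed.
- Do the bounds persist for tree metrics or in the Euclidean plane? Our construction adjusts superlinearly many distances independently.
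- What is the best constant in the exponent of Theorem 4? It lies between $1/48$ and $1$.
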